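\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Xp}{X_{\text{p-d}}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}

\title{Convergence of constrained primal-dual dynamics\\
without an invariance principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof that the primal-dual
optimizers of a strictly concave program are globally asymptotically
stable under the primal-dual dynamics, and that every solution
converges to one of them. The proof exploits the fact that only the
dual equation is discontinuous. Barbalat's lemma, applied first to a
duality gap and then to the primal velocity, shows that the cluster
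points of a solution satisfy the optimality conditions. The argument
follows a single trajectory. It needs no invariance principle, no
invariance of limit sets, and no continuity with respect to the initial
condition. We also construct the solutions directly, so that no result
on projected systems, differential inclusions, or maximal monotone
operators is invoked.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The primal-dual dynamics seeks a saddle point of the Lagrangian of a
concave program by gradient ascent in the decision variable and
gradient descent in the multipliers, which are stopped at zero. It goes
back to Kose~\cite{Kose} and to Arrow, Hurwicz, and Uzawa~\cite{AHU},
and is now a standard tool in communication networks~\cite{FP} and
power systems~\cite{ZTLL}. Cherukuri, Mallada, and
Cort\'es~\cite[Theorem~4.5]{CMC} proved that, for a strictly concave
objective, the set of primal-dual optimizers is globally asymptotically
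stable and each Carath\'eodory solution converges to a point.

Our aim is a simpler proof of this theorem. The obstacle is that the
vector field is discontinuous, while the distance to an optimizer is
only a weak Lyapunov function. The proof in~\cite{CMC} identifies the
dynamics with a projected system and truncates it, in order to obtain
existence, uniqueness, and continuous dependence from~\cite{NZ}. It
deduces that omega-limit sets are invariant, and then applies the
invariance principle of~\cite{BC}. The extensions in~\cite{CMLC,YLM}
take the same route. The most concise treatments we know are those of
Goebel~\cite{Goebel} and Hauswirth et al.~\cite{HOBD}. The first rests
on the theory of maximal monotone mappings. The second rests on
viability theory and an invariance principle for projected systems.
Earlier analyses through differential inclusions appear
in~\cite{Venets,FB}. These frameworks cover features that we do not
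consider, such as nonsmooth data or primal projections, but each relies
on a general theory of discontinuous flows.

Our contribution is to show that the theorem needs no such theory. An
invariance argument must know that a limit of solutions again solves
the discontinuous dual equation. We never pass to the limit in that
equation. In the convergence proof, it serves only to give the
classical dissipation inequality and a bound on the speed. The
inequality forces the primal variable to converge and gives
complementary slackness in the limit. The one remaining optimality
condition is that the primal gradient of the Lagrangian vanish. This
gradient is the primal velocity, and it is uniformly continuous in
time. It therefore tends to zero because the primal variable converges.

The individual tools are classical. The dissipation inequality is
in~\cite{AHU,FP,CMC}, and the passage from a cluster point to a limit
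is the argument of Opial's lemma~\cite{Opial}. Using Barbalat's
lemma~\cite{Barbalat}, once or repeatedly, in place of an invariance
principle is familiar from adaptive control; see~\cite{SL}. A variant
of it is applied to a different discontinuous optimization flow
in~\cite{MJ}. The works closest in method concern linear equality
constraints, where the vector field is continuous.
Niederl\"ander~\cite{Nied} shows that the duality gap is integrable
and, under strong convexity, derives convergence from velocity
estimates and Opial's lemma. Saoud~\cite{Saoud} combines Barbalat's
argument with a Lyapunov function that has a cross term. For existence
of solutions we use Skorokhod's reflection formula~\cite{Skorokhod},
whose link with projected dynamics is known from Dupuis and
Nagurney~\cite{DN}. What we have not seen elsewhere is the reduction of
the discontinuous, merely strictly concave case to two applications of
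Barbalat's lemma.

Section~\ref{sec:prelim} proves two facts about functions of one real
variable. Section~\ref{sec:problem} sets up the problem,
Section~\ref{sec:conv} proves the theorem, and Section~\ref{sec:concl}
discusses the scope of the method.

\section{Preliminaries}\label{sec:prelim}

Here we fix notation and present the two classical lemmas that we use,
with their proofs.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and $\dist$ for the
Euclidean distance to a set. We write $|\cdot|$ for the maximum norm,
and $|y|_\infty=\max_t|y(t)|$ for a continuous path $y$ on a compact
interval. For $a\in\R$ and $b\ge0$, let $[a]_b^+=a$ if $b>0$, and
$[a]_0^+=\max\{0,a\}$. On vectors, this operation and all inequalities
act componentwise.

\subsection{Barbalat's lemma}

The direct proof below follows~\cite{FW}.

\begin{lemma}[Barbalat]\label{le:barbalat}
If $\varphi:[0,\infty)\to\R^d$ is uniformly continuous and
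$\int_0^t\varphi(s)\,ds$ has a finite limit as $t\to\infty$, then
$\varphi(t)\to0$.
\end{lemma}
\begin{proof}
Given $\epsilon>0$, choose $h>0$ such that
$\norm{\varphi(s)-\varphi(t)}\le\epsilon$ whenever $|s-t|\le h$. Then
$\norm{\varphi(t)}\le\epsilon+h^{-1}\norm{\int_t^{t+h}\varphi(s)\,ds}$,
and the last term tends to zero. \qed
\end{proof}

\subsection{Reflection at zero}

The following formula~\cite{Skorokhod} is needed only to construct
solutions. For a continuous $y:[0,\tau]\to\R$ with $y(0)\ge0$, define
\[
  \Gamma y=y+r,\qquad r(t)=\max_{0\le s\le t}\max\{0,-y(s)\}.
\]
The path $\Gamma y$ is continuous and nonnegative, starts at $y(0)$,
and equals $y$ if $y\ge0$.

\begin{lemma}[Properties of the reflection]\label{le:reflection}
For any two such paths,
$|\Gamma y-\Gamma\tilde y|_\infty\le2|y-\tilde y|_\infty$. If $y$ is
continuously differentiable, then $\ell=\Gamma y$ is Lipschitz and
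$\dot\ell=[\dot y]_\ell^+$ almost everywhere.
\end{lemma}
\begin{proof}
Changing $y$ by at most $\epsilon$ changes $r$ by at most $\epsilon$,
which gives the first claim. If $y$ is continuously differentiable, it
is Lipschitz, and so is the running maximum $r$. Take $t\in(0,\tau)$ at
which $\dot r(t)$ exists. If $\ell(t)>0$, then $-y(s)<r(t)$ for $s$
near $t$, so $r$ is constant near $t$ and $\dot\ell(t)=\dot y(t)$. If
$\ell(t)=0$, then $t$ minimizes $\ell$, so $\dot\ell(t)=0$. Since $r$
is nondecreasing, $\dot y(t)=-\dot r(t)\le0$, and hence
$[\dot y(t)]_0^+=0$ as well. \qed
\end{proof}

\section{Problem statement}\label{sec:problem}

The setting is that of~\cite{CMC}. Let $f:\R^n\to\R$ be strictly
concave and let $g:\R^n\to\R^m$ have convex components. Both are
continuously differentiable with locally Lipschitz gradients. The
program is
\begin{equation}\label{eq:program}
  \text{maximize } f(x)\quad\text{subject to } g(x)\le0,
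\end{equation}
and its Lagrangian is $L(x,\lambda)=f(x)-\lambda^\top g(x)$. We write
$z=(x,\lambda)$ and $D=\R^n\times\R^m_{\ge0}$.

We assume Slater's condition, that $g(x)<0$ for some $x$. We also
assume that~\eqref{eq:program} has a maximizer, as is implicit
in~\cite{CMC}. By Lagrange duality~\cite[Chapter~5]{BV}, the set $S$ of
primal-dual optimizers is then nonempty and consists exactly of the
points $(x,\lambda)\in D$ that satisfy the Karush--Kuhn--Tucker
conditions
\begin{equation}\label{eq:kkt}
  \nabla_xL(x,\lambda)=0,\qquad g(x)\le0,\qquad\lambda^\top g(x)=0.
\end{equation}

The primal-dual dynamics on $D$ is
\begin{equation}\label{eq:pd}
  \dot x=\nabla_xL(x,\lambda),\qquad\dot\lambda=[g(x)]_\lambda^+,
\end{equation}
abbreviated $\dot z=\Xp(z)$. Since $|[a]_b^+|\le|a|$, the field $\Xp$
is bounded on compact subsets of $D$. A (Carath\'eodory)
\emph{solution} is a locally absolutely continuous path in $D$, defined
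on an interval starting at $0$, that satisfies~\eqref{eq:pd} almost
everywhere.

The set $S$ is \emph{stable} if for each $\epsilon>0$ there is
$\delta>0$ such that solutions starting within $\delta$ of $S$ stay
within $\epsilon$ of $S$. It is \emph{globally asymptotically stable}
on $D$ if, in addition, solutions exist from every point of $D$, extend
to $[0,\infty)$, and satisfy $\dist(z(t),S)\to0$. We prove this
property, together with convergence of each solution to a point.

\section{Convergence analysis of primal-dual dynamics}\label{sec:conv}

We first derive the dissipation inequality, then construct the
solutions, and finally prove that they converge. Given
$z_*=(x_*,\lambda_*)\in S$, define on $D$ the continuous duality gap
\begin{align*}
  W(x,\lambda)&=L(x_*,\lambda)-L(x,\lambda_*)\\
  &=\bigl(L(x_*,\lambda_*)-L(x,\lambda_*)\bigr)
    +\bigl(-\lambda^\top g(x_*)\bigr),
\end{align*}
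where the second line uses $\lambda_*^\top g(x_*)=0$.
By~\eqref{eq:kkt}, $x_*$ is the unique maximizer of the strictly
concave function $L(\cdot,\lambda_*)$, and $g(x_*)\le0$. Both summands
are therefore nonnegative, so $W\ge0$ and
\begin{equation}\label{eq:zero}
  W(x,\lambda)=0\quad\Longrightarrow\quad
  x=x_*\ \text{ and }\ \lambda^\top g(x_*)=0.
\end{equation}

\begin{lemma}[Dissipation]\label{le:diss}
For each $z_*\in S$, every solution satisfies
\begin{equation}\label{eq:diss}
  \frac{d}{dt}\,\frac12\norm{z(t)-z_*}^2\le-W(z(t))\le0
\end{equation}
almost everywhere. Also, the distance between two solutions is
nonincreasing.
\end{lemma}
\begin{proof}
For $z=(x,\lambda)$ and $z'=(x',\lambda')$ in $D$,
\begin{align*}
  (x-x')^\top\nabla_xL(x,\lambda)&\le L(x,\lambda)-L(x',\lambda),\\
  (\lambda-\lambda')^\top[g(x)]_\lambda^+
  &\le(\lambda-\lambda')^\top g(x)=L(x,\lambda')-L(x,\lambda).
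\end{align*}
The first line is concavity of $L(\cdot,\lambda)$. The second holds
because the bracket can only increase $g_i(x)$, and does so only when
$\lambda_i=0\le\lambda_i'$. Their sum is
\[
  (z-z')^\top\Xp(z)\le L(x,\lambda')-L(x',\lambda).
\]
Taking $z'=z_*$ gives~\eqref{eq:diss}. Exchanging $z$ and $z'$ and
adding gives $(z-z')^\top(\Xp(z)-\Xp(z'))\le0$, which proves the second
claim. \qed
\end{proof}

Existence follows from the usual Picard iteration, with the multipliers
reflected at zero.

\begin{lemma}[Existence and uniqueness]\label{le:exist}
From each point of $D$ there is a solution on $[0,\infty)$, and every
solution from that point is a restriction of it.
\end{lemma}
\begin{proof}
Uniqueness follows from Lemma~\ref{le:diss}. For existence, fix
$z_*\in S$ and let $B=\{z\in D:\norm{z-z_*}\le R\}$, with $R$ so large
that $B$ contains the given point. The field
$X(x,\lambda)=(\nabla_xL(x,\lambda),g(x))$ is locally Lipschitz.
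Working in the maximum norm, let $M>0$ be both a bound and a Lipschitz
constant for $X$ on the compact set of points within distance $1$ of
$B$. Put $\tau=1/(4M)$.

For $z_0\in B$, let $\mathcal C$ be the complete metric space of
continuous paths $z:[0,\tau]\to D$ with $|z-z_0|_\infty\le1$. For
$z\in\mathcal C$, define $Tz$ by applying $\Gamma$ to each of the last
$m$ components of the continuously differentiable path
\[
  t\mapsto z_0+\int_0^tX(z(s))\,ds.
\]
Reflection leaves the constant path $z_0$ unchanged, so
Lemma~\ref{le:reflection} gives
\[
  |Tz-z_0|_\infty\le2M\tau=\tfrac12,\qquad
  |Tz-T\tilde z|_\infty\le\tfrac12|z-\tilde z|_\infty.
\]
Thus $T$ is a contraction of $\mathcal C$. By
Lemma~\ref{le:reflection}, its fixed point is a solution on $[0,\tau]$
starting at $z_0$. By~\eqref{eq:diss}, this solution ends in $B$, so
the construction can be repeated indefinitely with the same $\tau$.
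\qed
\end{proof}

We can now prove~\cite[Theorem~4.5]{CMC}.

\begin{theorem}[Convergence to a primal-dual optimizer]\label{th:main}
The set $S$ is globally asymptotically stable on $D$
under~\eqref{eq:pd}, and every solution converges to a point of $S$.
\end{theorem}
\begin{proof}
Solutions exist for all time by Lemma~\ref{le:exist}. Let
$z=(x,\lambda)$ be one. By~\eqref{eq:diss}, its distance to each point
of $S$ is nonincreasing. Hence so is $\dist(z(t),S)$, and $S$ is
stable.

Fix $z_*\in S$. The solution stays in a compact subset of $D$, so its
velocity is bounded and it is Lipschitz on $[0,\infty)$. Since $W$ and
$\nabla_xL$ are uniformly continuous on that compact set, both
$W(z(t))$ and $\nabla_xL(z(t))$ are uniformly continuous in $t$. We
apply Lemma~\ref{le:barbalat} to each in turn.

First, $W\ge0$ and~\eqref{eq:diss} give
\[
  \int_0^\infty W(z(s))\,ds\le\tfrac12\norm{z(0)-z_*}^2,
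\]
so $W(z(t))\to0$. By~\eqref{eq:zero}, every cluster point
$\bar z=(\bar x,\bar\lambda)\in D$ of $z(t)$ as $t\to\infty$ satisfies
\begin{equation}\label{eq:cluster}
  \bar x=x_*,\qquad g(\bar x)\le0,\qquad\bar\lambda^\top g(\bar x)=0.
\end{equation}
As $z$ is bounded, it follows that $x(t)\to x_*$.

Second, the primal equation now gives
\[
  \int_0^t\nabla_xL(z(s))\,ds=x(t)-x(0)\longrightarrow x_*-x(0),
\]
so $\nabla_xL(z(t))\to0$.

Choose a cluster point $\bar z$ of the bounded path $z$. It satisfies
$\nabla_xL(\bar z)=0$ and~\eqref{eq:cluster}, so $\bar z\in S$
by~\eqref{eq:kkt}. Therefore $\norm{z(t)-\bar z}$ is nonincreasing. It
tends to zero along a sequence of times, and hence $z(t)\to\bar z$.
\qed
\end{proof}

\begin{remark}[Uniform attraction]
{\rm Some definitions of global asymptotic stability also require
attraction to be uniform on compact sets of initial conditions. This
holds too. By Lemma~\ref{le:diss}, $\dist(z(t),S)$ is a continuous
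function of $z(0)$ for each $t$. It decreases to zero as $t\to\infty$,
so Dini's theorem applies.}
\end{remark}

\begin{remark}[Use of the hypotheses]
{\rm The proof that a given solution on $[0,\infty)$ converges uses
only~\eqref{eq:zero}, \eqref{eq:diss}, and Lemma~\ref{le:barbalat}. It
does not use uniqueness, or the existence of any other solution. The
Lipschitz property of the gradients enters only in
Lemma~\ref{le:exist}. Slater's condition serves only to
make~\eqref{eq:kkt} solvable and to identify its solutions with $S$.
Strictness of the concavity enters only in~\eqref{eq:zero}. It is
therefore enough that $f$ be concave and that $L(\cdot,\lambda_*)$ have
a unique maximizer for one $(x_*,\lambda_*)\in S$. Conditions of this
kind appear in~\cite{Venets,FB}.}
\end{remark}

\section{Conclusions}\label{sec:concl}

We have derived the convergence theorem of~\cite{CMC}, under its
original hypotheses, from one dissipation inequality and two
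applications of Barbalat's lemma. The first application gives
feasibility and complementary slackness at cluster points, and the
second gives stationarity. The solutions themselves come from a
reflected Picard iteration. The method depends on the continuity of the
right-hand side of the primal equation. When the primal variable is
also projected, or the data are nonsmooth, the second application is
not available as it stands, and the frameworks of~\cite{Goebel,HOBD}
remain the natural tools.

\end{document}
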